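\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Nf}{\ensuremath{\mathrm{N}^4}}
\newcommand{\Nw}{\ensuremath{\mathrm{N}^4_\omega}}
\newcommand{\Ns}{\ensuremath{\mathrm{N}^6_\omega}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\If}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\mht}{\models_{\mathrm{ht}}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Pf}[1]{\bigskip\noindent\textit{#1:}\par\medskip\noindent}
\newcommand{\Done}{\hfill\rule{1.5mm}{1.5mm}}

\begin{document}

\title{An Almost Classical Logic in which the Minimal Models of Logic
       Programs Are Their Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Models as Minimal Models}
\institute{}
\maketitle

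\begin{abstract}
Bry proved that the stable models of a normal logic program are those of its
minimal models in the logic \Nf{} that are complete. Here the completeness
condition is removed. A logic \Nw{} with the same valid formulas as \Nf{} is
defined in which the minimal models of a normal or disjunctive program are
exactly its stable models. With a translation and one new predicate symbol per
predicate symbol, the same holds for every first-order theory. The theories
that need no new symbols in any program context are determined.

Converses are proved for all logics that evaluate clauses truth-functionally
and order interpretations atom by atom. Completeness cannot be removed without
an infinite descending sequence of truth values. Under a weak condition on
clause heads, complete minimal and stable models coincide for all normal
programs as soon as they do for the finite stratified ones. Finally, the
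complete linear scales with minimum as conjunction and an antitone negation are
classified: if $a \If \neg b$ has only its intended minimal model, then the
minimal models of normal programs are the stable models, or the partial stable
models, or nested sequences of partial stable models of a fixed finite length.
\end{abstract}

\section{Introduction}

This paper shows that stability is plain model minimality in a logic close to
classical logic. Its starting point is Bry's logic \Nf{} \cite{bry02}, which
has material implication and the De Morgan laws, and which reduces $\neg^4$ to
$\neg^2$. The main result of \cite{bry02} is that an \Nf{} Herbrand model of a
normal logic program is stable iff it is minimal \emph{and complete}, i.e.\
gives $A$ and $\neg^2 A$ the same value for every atom $A$.

In \Nf{} the second condition is indispensable. Even the program
$\{a \If \neg b\}$ has a minimal model in which $a$ is false. Equilibrium logic
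\cite{pearce97,pearce08,fll11} covers all first-order theories, but it has the
same second condition under the name of totality.

In the logic \Nw{} defined below, an interpretation is an increasing sequence
of classical interpretations, and $\neg^2 A$ says that $A$ belongs to one of
them. The valid formulas are those of \Nf, and interpretations are ordered by
inclusion. Every minimal model turns out to be complete. The main result
(Proposition \ref{p:main}) is that, for normal programs and more generally for
sets of first-order rules that negate only body atoms,
\begin{center}
\emph{an \Nw{} model is stable iff it is minimal.}
\end{center}
Arbitrary first-order theories are covered through a translation with new
predicate symbols (Proposition \ref{p:theories}). The translation works without
new symbols, in all program contexts, exactly when no context produces two
nested stable models (Proposition \ref{p:scope}).

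The paper then asks what other logics could achieve, assuming that they
evaluate clauses truth-functionally and order interpretations atom by atom.
\begin{itemize}
\item Under a weak condition on clause heads, Bry's equivalence holds in every
such logic in which it holds for finite stratified programs. Under that
condition, the stable semantics is therefore the \emph{only} two-valued
minimal model semantics that extends the stratified one (Proposition
\ref{p:unique}).
\item No such logic with finitely many truth values can do without the
completeness condition (Proposition \ref{p:nogo}).
\item On a complete linear scale with minimum as conjunction, every antitone
negation that treats $a \If \neg b$ correctly yields one member of a single
sequence of semantics. The first two members are the stable and the partial
stable semantics (Proposition \ref{p:class}).
\item The residuated lattices in which minimal and stable models of normal
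programs coincide are determined. They include the standard algebras of G\"odel
and product logic (Proposition \ref{p:resid}).
\end{itemize}

Section 2 fixes the notation, and Section 3 defines \Nw. Section 4 treats the
minimal models of programs and theories. Section 5 is about arbitrary logics,
and Section 6 about scales and residuated lattices. Section 7 discusses earlier
work and open questions. All proofs are collected in the Appendix.

\section{Syntax, Terminology, and Notations}

A first-order language without equality is fixed, together with a \emph{frame},
i.e.\ a non-empty domain with an interpretation of the constants and function
symbols. The Herbrand frame is the main example. Domain elements serve as their
own names, and $\cB$ is the set of the atoms $p(d_1,\ldots,d_n)$ over the
domain. A closed atom is identified with the member of $\cB$ obtained by
evaluating its terms. A classical interpretation is a set $T \subseteq \cB$,
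and $\models$ denotes classical satisfaction.

\emph{Formulas} are built from atoms and $\bot$ with $\neg$, $\wedge$, $\vee$,
$\forall$, $\exists$. The formula $F \to G$ abbreviates $\neg F \vee G$. The
next definition restates the valuation of \cite{bry02}.

\begin{definition}[\Nf{} Valuation]\label{d:n4}
An \emph{\Nf{} interpretation} is a pair $(H,T)$ with
$H \subseteq T \subseteq \cB$. To decide whether $(H,T) \models_4 F$, move all
negations of $F$ inward by the De Morgan laws for connectives and quantifiers,
cancelling none. Then evaluate classically, with the following values:
\begin{enumerate}
\item $A$ is true iff $A \in H$, and $\neg A$ is true iff $A \notin H$.
\item For $k \geq 1$, $\neg^{2k} A$ is true iff $A \in T$, and
      $\neg^{2k+1} A$ is true iff $A \notin T$.
\item $\neg^k \bot$ is true iff $k$ is odd.
\end{enumerate}
Pairs are ordered by componentwise inclusion. A pair is \emph{complete} if
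$H = T$.
\end{definition}

It follows that
\begin{equation}\label{e:there}
(H,T) \models_4 \neg^2 F \quad\text{iff}\quad T \models F
\quad\text{iff}\quad (H,T) \not\models_4 \neg^3 F .
\end{equation}

A \emph{ground program} $\cP$ over a set of atoms is a possibly infinite set of
clauses
\begin{equation}\label{e:clause}
A \If B_1,\ldots,B_m,\neg C_1,\ldots,\neg C_n \qquad (m,n \geq 0)
\end{equation}
over these atoms. It is \emph{finite} if it has finitely many atoms and
clauses. It is \emph{stratified} if natural numbers can be assigned to the
atoms as levels so that, in each clause, the level of $A$ is at least that of
each $B_i$ and greater than that of each $C_j$. A \emph{normal logic program}
is a finite set of clauses, possibly with variables and function symbols. It
stands for the set of its ground instances.

The \emph{reduct} $\cP^T$ consists of the clauses $A \If B_1,\ldots,B_m$ that
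come from clauses (\ref{e:clause}) with no $C_j$ in $T$. Its least model is
written $\Gamma(T)$. The operator $\Gamma$ is antitone, and
$\Gamma(T) \subseteq T$ if $T \models \cP$. A \emph{stable model} is a set $T$
with $T = \Gamma(T)$ \cite{gl88}. A \emph{partial stable model} is a pair
$(H,T)$ with $H \subseteq T$, $H = \Gamma(T)$, and $T = \Gamma(H)$. Every
ground program has a partial stable model whose $H$ is least and whose $T$ is
greatest. This is its \emph{well-founded model} \cite{prz90,vg93}, in which the
atoms of $H$ are true and those outside $T$ are false.

A \emph{theory} is a set of closed expressions built from atoms and $\bot$ with
$\wedge$, $\vee$, $\forall$, $\exists$ and a primitive implication
$\Rightarrow$. In theories, $\naf F$ abbreviates $F \Rightarrow \bot$, and
$\top$ abbreviates $\naf \bot$. The formula $F^\circ$ results from $F$ by
replacing $\Rightarrow$ with the material implication $\to$. Operations on
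formulas are applied to sets elementwise.

\begin{definition}[Stable Model of a Theory
\cite{pearce08,fll11}]\label{d:ht}
For $H \subseteq T$, let $(H,T) \mht A$ iff $A \in H$. Let $\bot$, $\wedge$,
$\vee$, $\forall$, $\exists$ have their usual clauses. Let
$(H,T) \mht F \Rightarrow G$ iff both of the following hold:
\begin{enumerate}
\item $T \models F \Rightarrow G$.
\item $(H,T) \not\mht F$ or $(H,T) \mht G$.
\end{enumerate}
$T$ is a \emph{stable model} of a theory $\cS$ if $T \models \cS$ and there is
no $H \subsetneq T$ with $(H,T) \mht \cS$.
\end{definition}

By induction, $(H,T) \mht F$ implies $T \models F$, and $(T,T) \mht F$ iff
$T \models F$. Models with respect to $\mht$ are called \emph{ht-models}.

\begin{definition}[Rule]
A \emph{rule} is the universal closure of an expression $G \Rightarrow F$. Its
body $G$ is built from $\top$, atoms $A$, and negated atoms $\naf A$ with
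$\wedge$, $\vee$, $\forall$, $\exists$. Its head $F$ is built from $\bot$ and
atoms with $\wedge$, $\vee$, $\forall$, $\exists$.
\end{definition}

Normal clauses, disjunctive clauses, and constraints are rules. For ground
programs, Definition \ref{d:ht} gives the stable models defined by $\Gamma$.
The material reading of clause (\ref{e:clause}) is equivalent in \Nf{} to Bry's
clausal form
$A \vee \neg B_1 \vee \ldots \vee \neg B_m \vee \neg^2 C_1 \vee \ldots \vee
\neg^2 C_n$.

\section{\Nw{} Model Theory}

In \Nf, the formula $\neg^2 A$ can be true although $A$ never is. In \Nw, a
double negation needs a witness.

\begin{definition}[\Nw{} Interpretation, Model, and Order]
An \emph{\Nw{} interpretation} is a sequence $M = (M_s)_{s \in \Nat}$ with
$M_0 \subseteq M_1 \subseteq \ldots \subseteq \cB$. Its union is written
$M_\infty$.
\begin{enumerate}
\item A closed formula $F$ is \emph{true at stage} $s$ if
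      $(M_s,M_\infty) \models_4 F$.
\item $M$ is a \emph{model} of a set of closed formulas if each of them is true
      at every stage.
\item $M \leq M'$ if $M_s \subseteq M'_s$ for all $s$.
\end{enumerate}
\end{definition}

The formulas $A$ and $\neg^2 A$ agree at all stages for all atoms $A$ iff the
sequence is constant. Such an interpretation is called \emph{complete}. The
sequence $(T,T,\ldots)$ is identified with the classical interpretation $T$.

\begin{proposition}\label{p:laws}
A closed formula is true at all stages of all \Nw{} interpretations iff it is
true in all \Nf{} interpretations. Two closed formulas agree at all stages of
all \Nw{} interpretations iff they agree in all \Nf{} interpretations.
\end{proposition}

Thus implication is still material, the De Morgan laws hold, and $\neg^4 F$ is
equivalent to $\neg^2 F$. The minimal models, however, behave differently.

\begin{proposition}\label{p:delay}
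Every minimal \Nw{} model of a set of closed formulas is complete.
\end{proposition}

\section{Minimal \Nw{} Models of Programs and Theories}

\begin{proposition}[Stable iff Minimal]\label{p:main}
Let $\cP$ be a possibly infinite set of rules, and let $M$ be an \Nw{}
interpretation over any frame. The following are equivalent:
\begin{enumerate}
\item $M$ is a minimal \Nw{} model of $\cP^\circ$.
\item $M$ is a stable model $T$ of $\cP$.
\item $M$ is a classical interpretation $T$ such that $(T,T)$ is a minimal
      \Nf{} model of $\cP^\circ$.
\end{enumerate}
\end{proposition}

For normal logic programs over the Herbrand frame, the equivalence of 2 and 3
is Bry's theorem. Assertion 1 refers neither to a reduct nor to completeness,
and it keeps no part of the interpretation fixed.

\begin{example}
Figure \ref{f:small} compares the two logics. The \Nw{} models of
$p \If \neg p$ are the sequences in which $p$ appears at some stage. None is
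minimal, because $p$ can always appear later. For the same reason, no model of
$a \If \neg b$ in which $b$ appears is minimal.
\end{example}

\begin{figure}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Program & Minimal \Nf{} models & Minimal \Nw{} models\\
\hline\hline
$p \If \neg p$ & $(\emptyset,\{p\})$ & none\\
\hline
$a \If \neg b$ & $(\{a\},\{a\})$, $(\emptyset,\{b\})$ & $\{a\}$\\
\hline
$a \If \neg b$; $b \If \neg a$ &
$(\{a\},\{a\})$, $(\{b\},\{b\})$, $(\emptyset,\{a,b\})$ & $\{a\}$, $\{b\}$\\
\hline
\end{tabular}
\end{center}
\caption{Minimal models of three programs}\label{f:small}
\end{figure}

Two ground programs have the same ht-models iff they are strongly equivalent,
i.e.\ interchangeable in every context \cite{lpv01}. This is also their logical
equivalence in \Nw.

\begin{proposition}\label{p:strong}
Let $\cP$ and $\cQ$ be ground programs over $\cB$. Then $\cP^\circ$ and
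$\cQ^\circ$ have the same \Nw{} models iff $\cP$ and $\cQ$ have the same
ht-models.
\end{proposition}

\begin{example}
Proposition \ref{p:strong} fails for \Nf. Adding $q \If \neg q$ to
$\{p \If \neg p;\ q \If p\}$ changes no ht-model, but it removes the \Nf{}
model $(\emptyset,\{p\})$.
\end{example}

Beyond rules, $\Rightarrow$ cannot always be read materially, and a translation
is needed.

\begin{definition}[Translation]
The formulas $F^+$ and $F^-$ are defined by
\[
\begin{array}{l@{\qquad}l}
A^+ = A, \quad \bot^+ = \bot, & A^- = \neg A, \quad \bot^- = \neg\bot,\\
(F \wedge G)^+ = F^+ \wedge G^+, & (F \wedge G)^- = F^- \vee G^-,\\
(F \vee G)^+ = F^+ \vee G^+, & (F \vee G)^- = F^- \wedge G^-,\\
(\forall x F)^+ = \forall x F^+, & (\forall x F)^- = \exists x F^-,\\
(\exists x F)^+ = \exists x F^+, & (\exists x F)^- = \forall x F^-,
\end{array}
\]
\[
\begin{array}{l}
(F \Rightarrow G)^+ = (F^- \vee G^+) \wedge \neg^2 (F^\circ \to G^\circ),\\
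(F \Rightarrow G)^- = (F^+ \wedge G^-) \vee \neg^3 (F^\circ \to G^\circ).
\end{array}
\]
\end{definition}

The length of $F^+$ is at most quadratic in that of $F$.

\begin{proposition}\label{p:theories}
Let $\cS$ be any theory.
\begin{enumerate}
\item The minimal \Nw{} models of $\cS^+$ are exactly the stable models of
      $\cS$ that are minimal classical models of $\cS$.
\item For each predicate symbol $p$, take a new symbol $\bar p$ of the same
      arity. Let $\mathcal{C}$ consist of the formulas
      $\forall \mathbf{x}\,(\bar p(\mathbf{x}) \vee \neg^2 p(\mathbf{x}))$.
      The minimal \Nw{} models of $\cS^+ \cup \mathcal{C}$ are exactly the sets
      $T \cup \{\bar A \mid A \in \cB \setminus T\}$ in which $T$ is a stable
      model of $\cS$.
\end{enumerate}
\end{proposition}

The theory $\{p \vee \naf p\}$ has the stable models $\emptyset$ and $\{p\}$.
They cannot both be minimal in any logic whose order extends inclusion. By the
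next result, such nesting is the only obstacle to doing without new symbols.

\begin{proposition}\label{p:scope}
For a theory $\cS$ and a fixed frame, the following are equivalent:
\begin{enumerate}
\item For every ground program $\cQ$ over $\cB$, the minimal \Nw{} models of
      $\cS^+ \cup \cQ^\circ$ are exactly the stable models of $\cS \cup \cQ$.
\item For no such $\cQ$ does $\cS \cup \cQ$ have stable models
      $T' \subsetneq T$.
\item $(T',T) \mht \cS$ whenever $T' \subseteq T$ are classical models of
      $\cS$.
\end{enumerate}
\end{proposition}

\section{Minimal Models in Arbitrary Logics}

The next definition assumes only that the satisfaction of a clause depends on
the values of its atoms, and that interpretations are compared atom by atom.

\begin{definition}[Clause Logic]
A \emph{clause logic} consists of a partially ordered set $V$, two distinct
elements $0,1 \in V$, and relations
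$R_{m,n} \subseteq V \times V^m \times V^n$ for $m,n \geq 0$.
\begin{enumerate}
\item An \emph{interpretation} $v$ maps atoms to $V$. Interpretations are
      ordered pointwise.
\item $v$ \emph{satisfies} clause (\ref{e:clause}) if
      $(v(A);v(B_1),\ldots,v(B_m);v(C_1),\ldots,v(C_n))$ belongs to $R_{m,n}$.
\item $v$ is \emph{complete} if it is the characteristic function $\chi_T$ of a
      set $T$. It is then identified with $T$.
\end{enumerate}
The logic is \emph{tolerant} if $(0;\mathbf{y};\mathbf{z}) \in R_{m,n}$ implies
$(x;\mathbf{y};\mathbf{z}) \in R_{m,n}$ for all $x \in V$.
\end{definition}

Tolerance says that a clause satisfied with a false head is satisfied with any
head. Classical logic, \Nf, the logic of ht-models, and all logics of Section 6
give tolerant clause logics.

\begin{example}\label{x:goedel}
So does \Nw. Let $v(A) = 2^{-s}$ if $s$ is the first stage that contains $A$,
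and $v(A) = 0$ if there is none. Clause (\ref{e:clause}) holds at all stages
iff some $v(C_j)$ is positive or $\min(1,v(B_1),\ldots,v(B_m)) \leq v(A)$. This
is satisfaction in G\"odel logic over $\{0\} \cup \{2^{-s} \mid s \in \Nat\}$.
\end{example}

\begin{proposition}[Uniqueness]\label{p:unique}
Consider a tolerant clause logic in which the complete minimal models of every
finite stratified ground program are exactly its stable models. Then the same
holds for every ground program with bodies of bounded length, and in particular
for every normal logic program.
\end{proposition}

Hence, if the minimal models of a tolerant clause logic are always two-valued
and are the intended ones for finite stratified programs, then for all normal
logic programs they are the stable models. Proposition \ref{p:main} shows that
such a logic exists.

\begin{example}\label{x:tolerance}
Tolerance cannot be omitted. Write the three values of an atom in \Nf{} as
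$0 < u < 1$. Remove from the relations of \Nf{} all tuples in which both the
head and some negated atom have the value $u$. The resulting logic is still
correct on finite stratified programs, as checked in the Appendix. But $\{p\}$
is now the only model of $p \If \neg p$, hence a complete minimal one.
\end{example}

The infinitely many stages of \Nw{} cannot be avoided either. Over the atoms
$a,b,c$, let
\[
\cP_1 = \{b \If\,;\ a \If \neg b\}, \qquad
\cP_2 = \cP_1 \cup \{a \If \neg c\}.
\]
Both programs are stratified. Their stable models are $\{b\}$ and $\{a,b\}$,
respectively.

\begin{proposition}\label{p:nogo}
Consider any clause logic in which every model of $\cP_2$ lies above a minimal
model of $\cP_2$. Then every minimal model of $\cP_1$ agrees on $a$ with some
minimal model of $\cP_2$.

Consequently, in every clause logic in which the minimal models of $\cP_1$ and
$\cP_2$ are exactly their stable models, $V$ contains an infinite strictly
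descending sequence.
\end{proposition}

The values in Example \ref{x:goedel} consist of $0$ and just one such sequence.

\section{Minimal Models over Scales and Residuated Lattices}

This section classifies the minimal model semantics of two large families of
clause logics. Minimal models are not assumed to be complete.

\begin{definition}[Scale]\label{d:scale}
A \emph{scale} is a complete linear order $V$ with bounds $0 < 1$, together
with
\begin{enumerate}
\item a binary operation $\otimes$ that is monotone in both arguments and has
      $1$ as neutral element, and
\item an antitone map $\nt$ with $\nt 0 = 1$ and $\nt 1 = 0$.
\end{enumerate}
For clause (\ref{e:clause}) and interpretations $w,v$, let
\[
\body(w,v) = w(B_1) \otimes \cdots \otimes w(B_m) \otimes
             \nt v(C_1) \otimes \cdots \otimes \nt v(C_n),
\]
bracketed to the left, the empty product being $1$. The clause is satisfied by
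$v$ if $\body(v,v) \leq v(A)$.
\end{definition}

Fix a ground program and an interpretation $v$. The interpretations $w$ with
$\body(w,v) \leq w(A)$ for all clauses are closed under infima, so there is a
least one, $\Lambda(v)$. As in fuzzy logic programming
\cite{madrid12,cornejo18}, $v$ is called \emph{$V$-stable} if $v = \Lambda(v)$.
It is known there that such models are minimal. A single clause decides whether
the converse holds.

\begin{proposition}\label{p:scale}
For every scale, the following are equivalent:
\begin{enumerate}
\item $\{a\}$ is the only minimal model of $\{a \If \neg b\}$.
\item For every $x > 0$ there is $y < x$ with $\nt y = \nt x$.
\item The minimal models of every ground program are exactly its $V$-stable
      models.
\end{enumerate}
\end{proposition}

A negation with property 2 may take infinitely many values. Nevertheless, if
conjunction is the minimum, only finitely many values occur in minimal models.

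\begin{proposition}[Classification]\label{p:class}
Consider a scale with $\otimes = \min$ in which $\{a\}$ is the only minimal
model of $\{a \If \neg b\}$.
\begin{enumerate}
\item The set $K = \{x \in V \mid \nt\nt x = x\}$ is finite. Let its elements
      be $0 = k_0 < k_1 < \ldots < k_r = 1$.
\item An interpretation $v$ is a minimal model of a ground program iff all its
      values lie in $K$ and the sets $T_i = \{A \mid v(A) \geq k_i\}$ satisfy
      \[ T_i = \Gamma(T_{r+1-i}) \qquad (1 \leq i \leq r). \]
\item If $r$ is odd, a ground program has a minimal model iff it has a stable
      model. If $r$ is even, every ground program has a minimal model, and an
      atom has the value $1$ (resp.\ $0$) in all minimal models iff it is true
      (resp.\ false) in the well-founded model.
\end{enumerate}
Every $r \geq 1$ arises from such a scale on $[0,1]$.
\end{proposition}

The semantics thus depends on the number $r$ alone. For $r = 1$ it is the
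stable semantics, and for $r = 2$ the partial stable semantics. For larger $r$,
a minimal model is a nested sequence of partial stable models
$(T_{r+1-i},T_i)$ with $i \leq (r+1)/2$. The last of these is a stable model if
$r$ is odd.

\begin{example}
The case $r = 2$ also has an almost classical form, which may be called \Ns.
Its interpretations are sequences
\[
M_0 \subseteq M_1 \subseteq \ldots \subseteq
M'_0 \subseteq M'_1 \subseteq \ldots
\]
whose two blocks have the unions $M_\infty$ and $M'_\infty$. Negations are
moved inward as in Definition \ref{d:n4}, and atoms are read in the current
stage. In the first block, $\neg^2 A, \neg^4 A, \neg^6 A, \ldots$ are read in
$M'_\infty, M_\infty, M'_\infty, \ldots$ In the second block the two unions
exchange their roles. The formula $\neg^{2k+1} A$ is true iff $\neg^{2k} A$ is
false. Implication is material, and $\neg^6$ reduces to $\neg^2$.

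Give an atom the value $x_s$ if it first appears in $M_s$, the value $y_s$ if
it first appears in $M'_s$, and $0$ otherwise. A clause then holds at all
stages iff it is satisfied in the scale
\[
1 = x_0 > x_1 > \ldots > y_0 > y_1 > \ldots > 0, \qquad
\otimes = \min, \quad \nt x_s = 0, \quad \nt y_s = y_0 .
\]
This scale has property 2 of Proposition \ref{p:scale}, and
$K = \{0,y_0,1\}$. So in \Ns, as in \Nf, every normal logic program has a
minimal model, and the complete minimal models are the stable ones. In
addition, the minimal models are exactly the partial stable models.
\end{example}

The second family consists of the algebras of intuitionistic and fuzzy logics,
which need not be linear or complete. A \emph{residuated lattice} is here a
bounded lattice with $0 \neq 1$ and a monotone commutative monoid operation
$\otimes$ with unit $1$, such that for all $x,z$ there is a greatest $y$ with
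$x \otimes y \leq z$. For $z = 0$ this $y$ is written $\nt x$. Clauses are
satisfied as in Definition \ref{d:scale}.

\begin{proposition}\label{p:resid}
For a residuated lattice $V$, the following are equivalent:
\begin{enumerate}
\item The minimal models of every ground program are exactly its stable models.
\item This holds for $\{p \If \neg p\}$ and for
      $\{a \If \neg b;\ b \If \neg a\}$.
\item $V \setminus \{0\}$ is closed under $\otimes$ and has no minimal element.
\end{enumerate}
\end{proposition}

In particular, the stable models of a normal logic program are exactly its
pointwise minimal Herbrand models in G\"odel logic over $[0,1]$, and also in
product logic over $[0,1]$. This fails for {\L}ukasiewicz logic.

\section{Perspectives and Related Work}

Two questions are left open. The first is how Proposition \ref{p:class} extends
to conjunctions other than the minimum and to partially ordered values. The
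second is to find a proof system for consequence between first-order formulas
with respect to \Nw{} models.

The closest earlier results select the stable models among minimal ones by a
second condition. Besides \cite{bry02} and equilibrium logic
\cite{pearce97,pearce08}, this is so for the model generation approach of
\cite{ikh92}, the embedding into circumscription of \cite{lz11}, and the
possibilistic characterizations of \cite{dps12,bauters15}. The equivalence of 2
and 3 in Proposition \ref{p:main} belongs to this tradition and is not claimed
as new. The contributions of this paper are the removal of the second condition
and the accompanying scope, uniqueness, and classification results.

Rondogiannis and Wadge \cite{rw05} obtain the well-founded model as a minimum
model in an infinite-valued logic. The aim of a semantics given by the models
and a fixed order alone is theirs. They do not characterize stable models, and
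their order is not pointwise. Abstract preferential structures in which a model
need not lie above a minimal one were studied by Makinson \cite{makinson89}.
Proposition \ref{p:nogo} shows that clause logics whose minimal models are the
stable ones must be of this kind.

Several tools are borrowed. Increasing sequences of classical interpretations
are the Kripke models of G\"odel logic. The proof of Proposition \ref{p:delay}
is a form of the familiar rescaling of G\"odel truth values, see
\cite{bpz07}. The translation $F^+$ adapts the classical encodings of ht-models
in \cite{ptw01,fll11}. That a simpler classical encoding does not capture
strong equivalence was observed by Cabalar \cite{cabalar02}. The complementary
predicates of Proposition \ref{p:theories} are a device of de Kleer and
Konolige \cite{dkk89}. The context used to prove Proposition \ref{p:scope}
comes from \cite{lpv01}, and related closure conditions occur in work on
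recasting propositional programs \cite{eiter13}.

\section*{Appendix: Proofs}

\noindent\textit{Proof of Proposition \ref{p:laws}:}\par\medskip\noindent
Every stage is evaluated as an \Nf{} interpretation. Conversely, every \Nf{}
interpretation $(H,T)$ is stage $0$ of $(H,T,T,\ldots)$. \Done

\Pf{Proof of Proposition \ref{p:delay}}
Let $M$ be a minimal model, and let $M' = (M_0,M_0,M_1,M_2,\ldots)$. The
sequence $M'$ has the same members and the same union as $M$, so it is a model.
Also $M' \leq M$. By minimality $M' = M$, i.e.\ $M_s = M_{s+1}$ for all $s$.
\Done

\Pf{Four facts used below}
Let $\cP$ be a set of rules and $\cQ$ a ground program.
\begin{enumerate}
\item[(F1)] $(H,T) \mht \cP$ iff $(H,T) \models_4 \cP^\circ$ and
            $T \models \cP$.
\item[(F2)] If $(H,T') \models_4 \cP^\circ$ and $T' \subseteq T$, then
            $(H,T) \models_4 \cP^\circ$.
\item[(F3)] If $M$ is an \Nw{} model of $\cQ^\circ$, then
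            $M_\infty \models \cQ$.
\item[(F4)] For closed $F$: $(H,T) \models_4 F^+$ iff $(H,T) \mht F$ iff
            $(H,T) \not\models_4 F^-$.
\end{enumerate}

For (F1) and (F2), first note that every closed instance $G$ of a body
satisfies
\[ (H,T) \models_4 \neg G^\circ \quad\text{iff}\quad (H,T) \not\mht G . \]
\textbf{Basis cases:} For $G = A$ both sides say $A \notin H$. For
$G = \naf A$ both say $A \in T$. For $G = \top$ both are false.

\noindent\textbf{Induction cases:} These are the De Morgan laws.

A closed instance $F$ of a head holds under either relation iff $H \models F$.
Hence $(H,T) \models_4 \cP^\circ$ iff, for every closed instance
$G \Rightarrow F$ of a rule, $(H,T) \not\mht G$ or $H \models F$. This gives
(F1). For $H \subseteq T' \subseteq T$, induction on the body shows that
$(H,T) \mht G$ implies $(H,T') \mht G$. This gives (F2).

For (F3), let the body of clause (\ref{e:clause}) be true in $M_\infty$. Some
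stage $M_s$ contains all the finitely many $B_i$, and no $C_j$ is in
$M_\infty$. Since the clause holds at stage $s$, $A \in M_s$.

Fact (F4) follows by induction on $F$. The case of $\Rightarrow$ uses
(\ref{e:there}), and the other cases are immediate. \Done

\Pf{Proof of Proposition \ref{p:main}}
$1 \to 2$: By Proposition \ref{p:delay}, $M$ is a classical interpretation $T$,
and so $T \models \cP$. Let $(H,T) \mht \cP$. By (F1), $(H,T,T,\ldots)$ is a
model of $\cP^\circ$ below $M$. Hence $H = T$.

$2 \to 3$: Since $T \models \cP$, the pair $(T,T)$ is an \Nf{} model. Let
$(H,T') \leq (T,T)$ be another one. By (F2) and (F1), $(H,T) \mht \cP$.
Stability gives $H = T$, and so $T' = T$.

$3 \to 1$: The constant sequence $T$ is a model. If $N \leq T$ is a model, then
$(N_0,N_\infty)$ is an \Nf{} model below $(T,T)$. Hence $N_0 = T$, and so
$N = T$. \Done

\Pf{Proof of Proposition \ref{p:strong}}
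By (F1) and (F3), $M$ is a model of $\cP^\circ$ iff
$(M_s,M_\infty) \mht \cP$ for all $s$. In particular, $(H,T) \mht \cP$ iff
$(H,T,T,\ldots)$ is a model of $\cP^\circ$. So each of the two classes of
models determines the other. \Done

\Pf{Proof of Proposition \ref{p:theories}}
By (F4), $M$ is a model of $\cS^+$ iff $(M_s,M_\infty) \mht \cS$ for all $s$.
In that case $M_\infty \models \cS$.

\medskip\noindent
1. \textbf{Necessary condition:} By Proposition \ref{p:delay}, a minimal model
is a classical model $T$ of $\cS$. A classical model $T' \subsetneq T$ would be
a smaller \Nw{} model. An ht-model $(H,T)$ with $H \neq T$ would give the
smaller model $(H,T,T,\ldots)$.

\noindent\textbf{Sufficient condition:} Let $T$ be stable and classically
minimal, and let $N \leq T$ be a model. Then $N_\infty \models \cS$, so
$N_\infty = T$. Now $(N_0,T) \mht \cS$, so $N_0 = T$.

\medskip\noindent
2. Write $\bar T = \{\bar A \mid A \in \cB \setminus T\}$.

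\noindent\textbf{Necessary condition:} A minimal model is a classical
interpretation $T \cup U$, where $T \models \cS$ and $U$ consists of new atoms.
The formulas of $\mathcal{C}$ force $U \supseteq \bar T$. Since
$T \cup \bar T$ is a model as well, $U = \bar T$. If $(H,T) \mht \cS$, then
$(H \cup \bar T, T \cup \bar T, T \cup \bar T, \ldots)$ is a model. Hence
$H = T$.

\noindent\textbf{Sufficient condition:} Let $T$ be stable. Then
$T \cup \bar T$ is a model. Let $N$ be a model below it. For $A \in T$ we have
$\bar A \notin N_0$, so $\mathcal{C}$ forces $A \in N_\infty$. Thus
$N_\infty \cap \cB = T$, and stability gives $N_0 \cap \cB = T$. For
$A \in \cB \setminus T$ we have $A \notin N_\infty$, so $\mathcal{C}$ forces
$\bar A \in N_0$. Hence $N_0 = T \cup \bar T$. \Done

\Pf{Proof of Proposition \ref{p:scope}}
$1 \to 2$: Distinct minimal models are incomparable.

$2 \to 3$: Let $T' \subseteq T$ be classical models of $\cS$ with
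$(T',T) \not\mht \cS$. Then $T' \neq T$. Let $\cQ$ consist of the facts
$A \If$ for $A \in T'$ and the clauses $A \If A'$ for
$A,A' \in T \setminus T'$. The only subsets of $T$ that satisfy $\cQ$ are $T'$
and $T$. Hence both are stable models of $\cS \cup \cQ$.

$3 \to 1$: A minimal model of $\cS^+ \cup \cQ^\circ$ is a classical model $T$
of $\cS \cup \cQ$ by Proposition \ref{p:delay}. If
$(H,T) \mht \cS \cup \cQ$, then $(H,T,T,\ldots)$ is a model by (F1) and (F4).
So $H = T$, and $T$ is stable.

Conversely, let $T$ be stable and let $N \leq T$ be a model. By (F3) and (F4),
$N_\infty \models \cS \cup \cQ$. Assertion 3 gives $(N_\infty,T) \mht \cS$.
Since $(N_\infty,N_\infty) \models_4 \cQ^\circ$, (F2) and (F1) give
$(N_\infty,T) \mht \cQ$. So $N_\infty = T$ by stability. Then
$(N_0,T) \mht \cS \cup \cQ$ by (F1) and (F4), and so $N_0 = T$. \Done

\Pf{Proof of Proposition \ref{p:unique}}
\textbf{Step 1: $0$ is a minimal element of $V$.} Every value gives a model of
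the empty program over one atom. By hypothesis, the value $0$ gives a minimal
one.

\medskip\noindent
\textbf{Step 2: $\chi_T$ satisfies a clause iff $T$ does so classically.} Fix a
tuple in $\{0,1\}^{1+m+n}$. Take a clause $D$ of the form (\ref{e:clause}) with
pairwise distinct atoms. Let $T$ be the set of those atoms to which the tuple
assigns $1$, and let $\mathcal{F}$ be the set of the facts for $T$. Both
$\mathcal{F}$ and $\mathcal{F} \cup \{D\}$ are finite stratified programs over
the atoms of $D$.

If $T \models D$, then $T$ is a stable model of $\mathcal{F} \cup \{D\}$. So
$\chi_T$ is a model of $D$, and the tuple is in $R_{m,n}$.

Conversely, let the tuple be in $R_{m,n}$. Since $\chi_T$ is a minimal model of
$\mathcal{F}$ and satisfies $D$, it is a minimal model of
$\mathcal{F} \cup \{D\}$. So $T$ is a stable model of this program, and
$T \models D$.

\medskip\noindent
\textbf{Step 3: Stable models are minimal.} Let $T$ be a stable model of $\cP$.
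By Step 2, $\chi_T$ is a model. Let $v \leq \chi_T$ be a model. By Step 1, $v$
is $0$ outside $T$.

Let $A \in T = \Gamma(T)$. There is a finite sequence of clauses of $\cP$ in
which all negated atoms lie outside $T$, each positive body atom is the head of
an earlier clause, and the last head is $A$. All heads lie in $T$, so no
negated atom is a head. These clauses therefore form a finite stratified
program $\cP'$ over the atoms occurring in them. Its stable model is its set of
heads, which is the restriction of $T$. By hypothesis, the restriction of
$\chi_T$ is a minimal model of $\cP'$. The restriction of $v$ is a model below
it, so $v(A) = 1$.

\medskip\noindent
\textbf{Step 4: Other complete models are not minimal.} Let $\chi_T$ be a model
of $\cP$ such that $T$ is not stable. By Step 2, $T \models \cP$, so
$H = \Gamma(T) \subsetneq T$. Let $\ell$ bound the lengths of the bodies of
$\cP$.

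Define a finite program $\cQ$ over five atoms $e,z,p,h,f$. It contains the
facts $e \If$ and $h \If$. For every body $\beta$ of length at most $\ell$ over
$e,z,p$, repetitions allowed, it also contains
\[
\begin{array}{l@{\qquad}l}
h \If \beta & \text{always,}\\
f \If \beta & \text{if one of the literals $z$, $\neg e$, $\neg p$ occurs in
                    $\beta$,}\\
p \If \beta & \text{if the literal $p$ occurs in $\beta$ and $\neg p$ does
                    not.}
\end{array}
\]
This program is stratified, with $e,z$ on level $0$, $p$ on level $1$, and
$h,f$ on level $2$. The set $\{e,p,h\}$ is a classical model of $\cQ$. It is
not stable, because every clause for $p$ has $p$ in its body.

By Step 2 and the hypothesis, $\cQ$ has a model $w < \chi_{\{e,p,h\}}$. By
Step 1, $w(z) = w(f) = 0$. The hypothesis applied to the two facts gives
$w(e) = w(h) = 1$. Therefore $u = w(p) < 1$.

Let $v$ be $1$ on $H$, $u$ on $T \setminus H$, and $0$ outside $T$. Then
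$v < \chi_T$. It remains to show that $v$ satisfies each clause $A \If \alpha$
of $\cP$. Obtain $\beta$ from $\alpha$ by replacing the atoms of $H$ with $e$,
those of $T \setminus H$ with $p$, and all others with $z$. The values of
$\alpha$ under $v$ are those of $\beta$ under $w$. There are three cases.
\begin{enumerate}
\item $A \in H$. Then $v(A) = w(h)$, and $w$ satisfies $h \If \beta$.
\item $\alpha$ is false in $T$. Then $f \If \beta$ is in $\cQ$. Since
      $w(f) = 0$, tolerance shows that $v$ satisfies $A \If \alpha$.
\item $A \notin H$ and $\alpha$ is true in $T$. Then $A \in T \setminus H$, and
      every negated atom of $\beta$ is $z$. As $H$ is a model of $\cP^T$, some
      positive atom of $\alpha$ lies in $T \setminus H$. So $p \If \beta$ is in
      $\cQ$, and $v(A) = w(p)$. \Done
\end{enumerate}

\Pf{Verification of Example \ref{x:tolerance}}
Let $\cP$ be finite and stratified. The models in the modified logic are \Nf{}
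models, and the complete models are unchanged. So stable models remain minimal
by Proposition \ref{p:main}.

Let $T$ be a classical model that is not stable. Let $U$ consist of the atoms
of least level in $T \setminus \Gamma(T)$, and lower $\chi_T$ to $u$ on $U$. A
clause with head in $U$ negates no atom of $U$, so no removed tuple occurs.
Clauses with head in $T \setminus U$, or with a body false in $T$, remain true
in \Nf. Any other clause has its head in $U$ and a body true in $T$. It
therefore has a positive body atom in $T \setminus \Gamma(T)$, which by
stratification lies in $U$. So this clause is satisfied too, and $\chi_T$ is
not minimal. \Done

\Pf{Proof of Proposition \ref{p:nogo}}
Write interpretations as triples of values for $(a,b,c)$. Let $(x,y,z)$ be a
minimal model of $\cP_1$. Then $(x,y,y)$ is a model of $\cP_2$, because
$a \If \neg c$ receives the same values as $a \If \neg b$. Take a minimal model
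$(x',y',z') \leq (x,y,y)$ of $\cP_2$. Since $c$ occurs in no clause of $\cP_1$,
the triple $(x',y',z)$ is a model of $\cP_1$ below $(x,y,z)$. Hence $x' = x$.

If $V$ has no infinite strictly descending sequence, then neither has $V^3$, so
every model of $\cP_2$ lies above a minimal one. The stable models of $\cP_1$
and $\cP_2$ disagree on $a$, which gives the second assertion. \Done

\Pf{Proof of Proposition \ref{p:scale}}
$1 \to 2$: Let $x > 0$. The values $(\nt x, x)$ for $(a,b)$ give a model, which
is not minimal. Let $(z,y)$ be a strictly smaller model. Then
$\nt x \leq \nt y \leq z \leq \nt x$. So $z = \nt x = \nt y$, and hence
$y < x$.

$3 \to 1$: For this program, $\Lambda(v)(b) = 0$ and
$\Lambda(v)(a) = \nt v(b)$. So $\{a\}$ is its only $V$-stable model.

$2 \to 3$: A $V$-stable $v$ is a model. If $v' \leq v$ is a model, then
$\body(v',v) \leq \body(v',v') \leq v'(A)$ for each clause. Hence
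$v' \geq \Lambda(v) = v$, and $v$ is minimal.

Conversely, let $v$ be a model that is not $V$-stable, and let
$w = \Lambda(v)$. Then $w \leq v$, and $U = \{A \mid w(A) < v(A)\}$ is not
empty. Let $x = \sup\{v(A) \mid A \in U\}$, so that $x > 0$. Choose $y < x$
with $\nt y = \nt x$. Then $\nt$ is constant on $[y,x]$. Define
\[ v'(A) = \max(w(A), \min(v(A), y)). \]
Clearly $v' \leq v$. Moreover, $v'(A) < v(A)$ iff $A \in U$ and $v(A) > y$.
Such an atom exists because $y < x$. For every such atom, both $v(A)$ and
$v'(A)$ lie in $[y,x]$. So $\nt v'(A) = \nt v(A)$ for all atoms, and
$\body(v',v') = \body(v',v)$ for all clauses.

Consider clause (\ref{e:clause}). If $v'(B_i) = w(B_i)$ for all $i$, then
\[ \body(v',v) = \body(w,v) \leq w(A) \leq v'(A). \]
Otherwise $v'(B_i) \leq y$ for some $i$. A product is at most each of its
factors, so
\[ \body(v',v) \leq \min(\body(v,v),y) \leq \min(v(A),y) \leq v'(A). \]
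Thus $v'$ is a model strictly below $v$. \Done

\Pf{Proof of Proposition \ref{p:class}}
By Proposition \ref{p:scale}, its property 2 holds, and the minimal models are
the $V$-stable ones. For $X \subseteq V$ write
$\nt X = \{\nt x \mid x \in X\}$. Let $E = \nt V$, and let $\bar E$ be the set
of the suprema of subsets of $E$.

\medskip\noindent
\textbf{Step 1: $E$ is well-ordered.} Suppose that
$\nt x_0 > \nt x_1 > \ldots$\,. Then $x_0 < x_1 < \ldots$\,. Let $x$ be the
supremum of the $x_i$, and choose $y < x$ with $\nt y = \nt x$. For some $i$,
$y < x_i < x_{i+1} \leq x$. Hence $\nt x_i = \nt x_{i+1}$, a contradiction.

\medskip\noindent
\textbf{Step 2: $\bar E$ is well-ordered.} Suppose that $s_0 > s_1 > \ldots$ in
$\bar E$. For each $i$ there is $e_i \in E$ with $s_{i+1} < e_i \leq s_i$. Then
$e_0 > e_1 > \ldots$\,, contrary to Step 1.

\medskip\noindent
\textbf{Step 3: $\nt\bar E$ is finite.} As a subset of $E$, it contains no
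infinite descending sequence. An infinite ascending sequence in it would come
from an infinite descending sequence in $\bar E$. A linear order that contains
neither kind of sequence is finite.

Since $K \subseteq \nt E \subseteq \nt\bar E$, assertion 1 follows. On $K$ the
map $\nt$ is an order-reversing involution, so $\nt k_j = k_{r-j}$.

\medskip\noindent
\textbf{Step 4: Values of $\Lambda(v)$.} Let $Y \subseteq V$ be closed under
arbitrary suprema and contain $1$ and all the values $\nt v(A)$. The claim is
that all values of $w = \Lambda(v)$ lie in $Y$.

Let $\rho(x)$ be the greatest element of $Y$ that is at most $x$. The map
$\rho$ fixes $Y$. It is monotone, so on a linear order it preserves binary
minima. For each clause, therefore,
\[ \body(\rho \circ w, v) = \rho(\body(w,v)) \leq \rho(w(A)). \]
As $w$ is least with this property, $w \leq \rho \circ w \leq w$. This proves
the claim.

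\medskip\noindent
\textbf{Step 5: The values of a $V$-stable $v$ lie in $K$.} Let $X$ consist of
$0$, $1$, and the values of $v$. Step 4 with $Y = \bar E$ gives
$X \subseteq \bar E$. By Step 3, $\nt X$ is finite. It contains $0$ and $1$, so
it is closed under suprema. Step 4 with $Y = \nt X$ gives $X \subseteq \nt X$.

Hence $X$ is finite. Since $|\nt X| \leq |X|$, it follows that $X = \nt X$. So
$\nt$ is an antitone bijection of the finite chain $X$, i.e.\ its reversal.
Thus $X \subseteq K$.

\medskip\noindent
\textbf{Step 6: Assertion 2.} Let the values of $v$ lie in $K$. By Step 4 with
$Y = K$, so do those of $\Lambda(v)$. Since $\nt k_j = k_{r-j}$, for
$1 \leq i \leq r$ we have
\[ \nt v(C) \geq k_i \quad\text{iff}\quad C \notin T_{r+1-i}. \]
So a $K$-valued $w$ satisfies $\body(w,v) \leq w(A)$ for all clauses iff, for
each $i$, the set $W_i = \{A \mid w(A) \geq k_i\}$ is a model of the reduct
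with respect to $T_{r+1-i}$.

The least models $\Gamma(T_{r+1-i})$ of these reducts decrease with $i$, so
they are the sets $W_i$ of a $K$-valued interpretation. This interpretation is
therefore $\Lambda(v)$. Hence $v = \Lambda(v)$ iff $T_i = \Gamma(T_{r+1-i})$
for all $i$. With Step 5 this proves assertion 2.

\medskip\noindent
\textbf{Step 7: Assertion 3.} A stable model $T$ solves the equations with all
$T_i = T$. If $r$ is odd, then in every solution $T_{(r+1)/2}$ is a stable
model.

Let $r$ be even, and let $(H,T)$ be the well-founded model. One solution is
given by $T_i = T$ for $i \leq r/2$ and $T_i = H$ for $i > r/2$. It has the
value $1$ exactly on $H$ and the value $0$ exactly outside $T$. In every
solution, $(T_r,T_1)$ is a partial stable model, so $H \subseteq T_r$ and
$T_1 \subseteq T$.

\medskip
Finally, on $[0,1]$ the negation $\nt x = 1 - \lceil rx \rceil / r$ has
property 2 of Proposition \ref{p:scale}, and
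$K = \{0, 1/r, \ldots, 1\}$. \Done

\Pf{Proof of Proposition \ref{p:resid}}
$1 \to 2$ is immediate.

$2 \to 3$: The map $\nt$ is antitone and $x \leq \nt\nt x$, so
$\nt\nt\nt x = \nt x$. Suppose that $x \otimes y = 0$ with $x,y \neq 0$. Put
$s = \nt x$ and $t = \nt s$, so that $\nt t = s$. Then $s \geq y > 0$. Also
$s \neq 1$, because $x \otimes s = 0 \neq x$.

The pair $(s,t)$ is a model of $\{a \If \neg b;\ b \If \neg a\}$. Any model
$(s',t') \leq (s,t)$ satisfies $s' \geq \nt t' \geq s$ and
$t' \geq \nt s' \geq t$. So $(s,t)$ is an incomplete minimal model, contrary
to 2.

Hence $V \setminus \{0\}$ is closed under $\otimes$, and $\nt x = 0$ for all
$x \neq 0$. The models of $p \If \neg p$ are then the nonzero values. This
program has no stable model, so none of these values is minimal.

$3 \to 1$: Again $\nt x = 0$ for $x \neq 0$. Call a clause \emph{active} for
$v$ if all its negated atoms have the value $0$. Then $v$ is a model iff, in
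every active clause, the product of the values of the positive body atoms is at
most the value of the head.

Let $v$ be a minimal model, and suppose that $v(A_0) \notin \{0,1\}$. Choose
$c$ with $0 < c < v(A_0)$, and replace every value $x \neq 1$ of $v$ with
$x \wedge c$. Nonzero values stay nonzero, since
$x \wedge c \geq x \otimes c$. So the same clauses are active. If an active
clause has a head value $x \neq 1$, then one of its positive body atoms has a
value other than $1$. The new product is thus at most $c$ and at most $x$. The
result is a strictly smaller model, which is impossible.

So $v = \chi_T$ for a classical model $T$. Choose $c$ with $0 < c < 1$, and
lower $v$ to $c$ on $T \setminus \Gamma(T)$. Again the same clauses are active.
An active clause with head outside $T$ has a positive body atom of value $0$.
One with head in $T \setminus \Gamma(T)$ has a positive body atom outside
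$\Gamma(T)$, whose value is at most $c$. So the result is a model, and
minimality gives $T = \Gamma(T)$.

Conversely, let $T$ be stable. Then $\chi_T$ is a model. If $v \leq \chi_T$ is
a model, then $\{A \mid v(A) = 1\}$ is a model of the reduct with respect to
$T$. It therefore contains $\Gamma(T) = T$, and so $v = \chi_T$. \Done

\end{document}
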